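\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2.15cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{theorem}[assumption]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[assumption]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\co}{\operatorname{co}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries A Short Convergence Proof for the Preconditioned Three-Term
Conjugate Gradient Method for Finite Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

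\begin{document}
\maketitle

\begin{abstract}
This paper simplifies the analysis of Zhao's preconditioned three-term conjugate-gradient method for nonconvex finite minimax problems.
The matrix calculation behind the original convergence theorem is replaced by the triangle and Cauchy--Schwarz inequalities.
The smoothing-parameter-uniform Armijo bound, global convergence, and the complexity estimate follow with the original constants, for an interval of enhancement parameters enlarged by a factor greater than two.
Clarke stationarity under continuation is obtained by subtracting two residuals, with no case distinction and no assumption on the auxiliary variable.
Short proofs of the conjugacy relation and of the maximality of Zhao's parameter \(\mu^\star\) are included; neither is needed for convergence.
\end{abstract}

\section{Introduction}

Let \(f_1,\ldots,f_m\) be continuously differentiable, possibly nonconvex functions on \(\R^n\).
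The associated finite minimax problem is
\begin{equation}
\min_{x\in\R^n}f(x),\qquad f(x):=\max_{1\le i\le m}f_i(x).
\label{eq:minimax}
\end{equation}

Smoothing methods replace \eqref{eq:minimax} by differentiable problems depending on a parameter \(\tau\downarrow0\).
Xu \cite{Xu} used an exponential model, and Bagirov, Al Nuaimat and Sultanova \cite{Bagirov} studied the hyperbolic model \(\Phi_\tau\) considered here.
The passage from stationary points of such models to Clarke stationary points is the subject of the gradient-consistency theory of Chen \cite{Chen} and of Burke, Hoheisel and Kanzow \cite{BHK}.

The smooth subproblems can be solved by nonlinear conjugate-gradient (CG) methods.
Dai and Liao \cite{DaiLiao} adapted the conjugacy condition to inexact line searches.
Zhang, Zhou and Li \cite{ZZL} and Narushima, Yabe and Ford \cite{NYF} secured descent through a third term that cancels the slope of the second.
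Parameters of CG directions are often selected from the singular values of the direction matrix; see Babaie-Kafaki and Ghanbari \cite{BG} and the recent account in \cite{BKA}.

Zhao \cite{Zhao} combined these ideas, preconditioning a three-term direction by a matrix \(P\) that majorizes \(\Phi_\tau\).
The direction contains an enhancement parameter \(\mu\in[0,\mu^\star]\).
The main result of \cite{Zhao} is that the Armijo steps have a positive lower bound independent of \(\tau\), that the gradients tend to zero with complexity \(O(\eps^{-2})\) for fixed \(\tau\), and that continuation leads to Clarke stationary points.
Two steps of its proof are not routine.
The first bounds the energy \(d^TPd\) of the direction: one maximizes a rational function, reduces the direction matrix to a \(2\times2\) block, forms the Gram matrix, and solves a semidefinite inequality in \(\mu\).
The second identifies the support of the limiting multipliers by cases on the signs of the limiting residuals.
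For the second step, Zhao's earlier paper \cite[Lemma~7.3, Theorem~7.5]{ZhaoLBFGS} gives another argument, which introduces a weighted residual and estimates it on a bounded set.

The present proof avoids both steps.
The line search only compares the energy with the slope \(-g^Td\), where \(g\) is the gradient, and this comparison can be made without knowing the norm of the direction matrix.
Similarly, activity of an index concerns only differences of residuals, and the auxiliary variable cancels from these.

The contributions are the following.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item
A two-line estimate gives the sharp ratio of energy to slope for every \(\mu\ge0\) (Theorem~\ref{thm:energy}).
From it we obtain the Armijo, convergence, and complexity results \cite[Theorems~6.1, 7.3, Corollaries~6.2, 7.4]{Zhao}, with unchanged constants and a larger range of \(\mu\) (Theorem~\ref{thm:main}).
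\item
We prove the continuation result \cite[Theorem~8.2]{Zhao} without cases or auxiliary estimates, assuming only that the \(x\)-components accumulate (Theorem~\ref{thm:clarke}).
\item
We recover the conjugacy relation and the maximality of \(\mu^\star\) \cite[Theorems~4.4, 5.2]{Zhao} from the same formula for the direction (Section~\ref{sec:further}).
\end{enumerate}
The method, the metric, and \(\mu^\star\) are due to Zhao.
The majorization and the standard Armijo summation also follow \cite{Zhao}; they are proved here in full, and no novelty is claimed for them.

Section~\ref{sec:model} fixes the smoothing model, and Section~\ref{sec:metric} proves the majorization.
Section~\ref{sec:direction} estimates the direction.
Sections~\ref{sec:convergence} and~\ref{sec:continuation} complete the proof of the main result.
Section~\ref{sec:further} treats conjugacy, maximality, and extensions.

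\section{The hyperbolic smoothing model}
\label{sec:model}

Throughout, \(\norm{\cdot}\) is the Euclidean norm.

\begin{assumption}[Lipschitz gradients]
\label{ass:smooth}
Each \(\nabla f_i\) is \(L_i\)-Lipschitz on \(\R^n\). We write \(\bar L=\sum_iL_i\).
\end{assumption}

We quote two textbook facts.
Under Assumption~\ref{ass:smooth}, the descent lemma \cite[Lemma~1.2.3]{Nesterov} states that
\begin{equation}
f_i(x+p)\le f_i(x)+\nabla f_i(x)^Tp+\tfrac12L_i\norm p^2
\qquad(x,p\in\R^n).
\label{eq:descent-lemma}
\end{equation}
For \(C^1\) components, the Clarke subdifferential of \(f\) is \cite[Proposition~2.3.12]{Clarke}
\begin{equation}
\partial_Cf(x)=\co\{\nabla f_i(x):f_i(x)=f(x)\}.
\label{eq:clarke}
\end{equation}

For \(\tau>0\) and \(z=(x,t)\in\R^{n+1}\), the smoothed objective is
\[
\Phi_\tau(z)=t+\sum_{i=1}^m\phi_\tau(r_i),
\qquad
r_i=f_i(x)-t,
\qquad
\phi_\tau(r)=\frac{r+\sqrt{r^2+\tau^2}}2.
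\]
Its gradient is
\begin{equation}
\nabla\Phi_\tau(z)=
\begin{pmatrix}\sum_ia_i\nabla f_i(x)\\[1mm] 1-\sum_ia_i\end{pmatrix},
\qquad
a_i=\phi_\tau'(r_i)=\psi(r_i/\tau),
\qquad
\psi(y)=\frac12\Bigl(1+\frac y{\sqrt{1+y^2}}\Bigr).
\label{eq:gradient}
\end{equation}
The function \(\psi\) takes values in \((0,1)\), and its limits at \(-\infty\) and \(+\infty\) are \(0\) and \(1\).

\section{The majorization metric}
\label{sec:metric}

Put \(\omega_i=\sqrt{r_i^2+\tau^2}\) and \(q_i=(\nabla f_i(x),-1)\in\R^{n+1}\).
Given \(\delta>0\), Zhao's metric is the positive definite matrix
\begin{equation}
P(z)=\delta I_{n+1}+\bar L\diag(I_n,0)+\sum_{i=1}^m\frac{q_iq_i^T}{2\omega_i}.
\label{eq:P}
\end{equation}

\begin{lemma}[Quadratic majorization]
\label{lem:major}
Under Assumption~\ref{ass:smooth}, for all \(z,d\in\R^{n+1}\),
\begin{equation}
\Phi_\tau(z+d)\le\Phi_\tau(z)+\nabla\Phi_\tau(z)^Td+\tfrac12d^T\bigl(P(z)-\delta I\bigr)d.
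\label{eq:major}
\end{equation}
\end{lemma}

\begin{proof}
Write \(d=(p,\eta)\) and \(y_i=q_i^Td\). Then
\[
\phi_\tau\bigl(f_i(x+p)-t-\eta\bigr)
\le\phi_\tau(r_i+y_i)+\frac{L_i}2\norm p^2
\le\phi_\tau(r_i)+a_iy_i+\frac{y_i^2}{4\omega_i}+\frac{L_i}2\norm p^2.
\]
The first inequality uses \eqref{eq:descent-lemma} and \(0<\phi_\tau'<1\).
The second is the tangent bound \(\sqrt{\omega_i^2+e}\le\omega_i+e/(2\omega_i)\), familiar from iteratively reweighted least squares, with \(e=2r_iy_i+y_i^2\).
Now sum over \(i\) and add \(t+\eta\).
\end{proof}

\section{The three-term direction and its energy}
\label{sec:direction}

Fix a symmetric positive definite matrix \(P\), nonzero vectors \(s,b\), and \(\vartheta>1\).
We work with the inner product \(\ip y{y'}=y^TPy'\) and its norm \(\norm\cdot_P\). Set
\[
C=s^TPs,\qquad B=b^TP^{-1}b,\qquad
u=\frac s{\sqrt C},\qquad v=\frac{P^{-1}b}{\sqrt B},\qquad
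\chi=\ip uv=\frac{s^Tb}{\sqrt{CB}}.
\]
Since \(u\) and \(v\) are unit vectors, \(|\chi|\le1\), and so \(\cD:=\sqrt{CB}\,(\vartheta+\chi)>0\).
For a vector \(g\) and \(\mu\ge0\), the direction of \cite{Zhao} is
\begin{equation}
d=-P^{-1}g+\Bigl[\frac{g^TP^{-1}b}{\cD}-\mu\frac{g^Ts}C\Bigr]s-\frac{g^Ts}{\cD}P^{-1}b.
\label{eq:direction}
\end{equation}
The accompanying constants are
\begin{equation}
\Gamma_0=\frac{\vartheta^2}{\vartheta^2-1},\qquad
\varpi=\frac{\sqrt{1-\chi^2}}{\vartheta+\chi},\qquad
R=\Gamma_0-1-\varpi^2,\qquad
\mu^\star=\frac R{1+\sqrt{\Gamma_0}}.
\label{eq:constants}
\end{equation}
Over a common denominator, \(R=(1+\vartheta\chi)^2/\bigl[(\vartheta^2-1)(\vartheta+\chi)^2\bigr]\).
Hence \(0\le\mu^\star\le R\).

\begin{theorem}[Descent and energy]
\label{thm:energy}
For every \(\mu\ge0\), direction \eqref{eq:direction} satisfies
\begin{equation}
\boxed{
-g^Td=g^TP^{-1}g+\mu\frac{(g^Ts)^2}C,
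\qquad
d^TPd\le(1+\varpi^2+\mu)(-g^Td).}
\label{eq:energy}
\end{equation}
\end{theorem}

\begin{proof}
Let \(h=P^{-1}g\) and \(w=(v-\chi u)/(\vartheta+\chi)\), so that \(\ip uw=0\) and \(\norm w_P=\varpi\).
The two terms of \(-d\) with denominator \(\cD\) add up to \((\ip huv-\ip hvu)/(\vartheta+\chi)\), which does not change when \(v\) is replaced by \(v-\chi u\). Thus
\begin{equation}
-d=h+Kh+\mu\ip huu,
\qquad
Kh:=\ip huw-\ip hwu.
\label{eq:normal}
\end{equation}
By inspection and by Bessel's inequality for the orthogonal pair \(u,w\),
\begin{equation}
\ip h{Kh}=0,
\qquad
\norm{Kh}_P^2=\varpi^2\ip hu^2+\ip hw^2\le\varpi^2\norm h_P^2.
\label{eq:K}
\end{equation}
Therefore \(-g^Td=\ip h{-d}=\norm h_P^2+\mu\ip hu^2\), which is the identity in \eqref{eq:energy}.
The triangle inequality and \eqref{eq:K}, followed by Cauchy--Schwarz in \(\R^2\), give
\begin{align*}
\norm d_P
&\le\sqrt{1+\varpi^2}\,\norm h_P+\sqrt\mu\cdot\sqrt\mu\,|\ip hu|\\
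&\le\sqrt{1+\varpi^2+\mu}\,\sqrt{\norm h_P^2+\mu\ip hu^2}.
\end{align*}
Squaring proves the inequality in \eqref{eq:energy}.
\end{proof}

\section{Algorithm, uniform Armijo bound, and convergence}
\label{sec:convergence}

\noindent
\fbox{\begin{minipage}{0.96\linewidth}
\textbf{Algorithm 1: Zhao's method for fixed \(\tau\), with the enlarged range of \(\mu_k\).}

\smallskip
The data are \(z_0\), \(\tau,\delta>0\), \(\vartheta>1\), and \(c_1,\rho\in(0,1)\). For \(k=0,1,\ldots\):
\begin{enumerate}[leftmargin=7mm,itemsep=1mm,topsep=1mm]
\item
Let \(g_k=\nabla\Phi_\tau(z_k)\) and \(P_k=P(z_k)\).
For \(k\ge1\), let \(s_{k-1}=z_k-z_{k-1}\) and select any vector \(b_k\), for example \(g_k-g_{k-1}\).
\item
When \(k=0\) or one of \(s_{k-1},b_k\) vanishes, take the restart direction \(d_k=-P_k^{-1}g_k\).
Otherwise form \(R_k\) and \(d_k\) from \eqref{eq:constants} and \eqref{eq:direction}, using \(P_k,s_{k-1},b_k,g_k\) and any \(\mu_k\in[0,R_k]\).
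\item
Put \(z_{k+1}=z_k+\alpha_kd_k\), where \(\alpha_k\) is the first \(\alpha\) among \(1,\rho,\rho^2,\ldots\) with
\begin{equation}
\Phi_\tau(z_k+\alpha d_k)\le\Phi_\tau(z_k)+c_1\alpha g_k^Td_k.
\label{eq:armijo}
\end{equation}
\end{enumerate}
\end{minipage}}

\medskip
The algorithm of \cite{Zhao} is the special case \(\mu_k\in[0,\mu_k^\star]\).
We omit its stopping test \(\norm{g_k}\le\eps\), which only truncates the sequence.

\begin{theorem}[Uniform steps, global convergence, and complexity]
\label{thm:main}
Let Assumption~\ref{ass:smooth} hold.
\begin{enumerate}[label=(\alph*),leftmargin=8mm]
\item
Condition \eqref{eq:armijo} holds whenever \(0<\alpha\le\bar\alpha:=2(1-c_1)(1-\vartheta^{-2})\).
Hence, for all \(k\) and all \(\tau>0\),
\[
\boxed{\alpha_k\ge\underline\alpha:=\rho\min\{1,\bar\alpha\}.}
\]
\item
Suppose also that \(\cL=\{z:\Phi_\tau(z)\le\Phi_\tau(z_0)\}\) is compact.
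Let \(G_i\) bound \(\norm{\nabla f_i(x)}\) for \((x,t)\in\cL\), and put
\[
M_\tau=\delta+\bar L+\frac1{2\tau}\sum_{i=1}^m(G_i^2+1),
\qquad
\Delta_\tau=\Phi_\tau(z_0)-\min_{\cL}\Phi_\tau.
\]
Then
\[
\boxed{
\norm{g_k}\to0,
\qquad
\min_{0\le k\le N}\norm{g_k}^2\le\frac{M_\tau\Delta_\tau}{c_1\underline\alpha(N+1)}
\quad(N\ge0).}
\]
In particular, \(\norm{g_k}\le\eps\) is reached within \(O(\eps^{-2})\) iterations.
\end{enumerate}
\end{theorem}

\begin{proof}
The condition \(\mu_k\le R_k\) says that \(1+\varpi_k^2+\mu_k\le\Gamma_0\).
So Theorem~\ref{thm:energy} yields
\begin{equation}
-g_k^Td_k\ge g_k^TP_k^{-1}g_k,
\qquad
d_k^TP_kd_k\le\Gamma_0(-g_k^Td_k).
\label{eq:two}
\end{equation}
Both inequalities also hold at a restart, since \(\Gamma_0>1\).

(a) By Lemma~\ref{lem:major} and \eqref{eq:two},
\[
\Phi_\tau(z_k)-\Phi_\tau(z_k+\alpha d_k)\ge\alpha\bigl(1-\tfrac12\alpha\Gamma_0\bigr)(-g_k^Td_k),
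\]
and \(1-\frac12\alpha\Gamma_0\ge c_1\) for \(\alpha\le\bar\alpha\).
Backtracking therefore ends with \(\alpha_k=1\) or \(\alpha_k/\rho>\bar\alpha\).

(b) The values \(\Phi_\tau(z_k)\) do not increase, so \(z_k\in\cL\).
In \eqref{eq:P} we then have \(\norm{q_i}^2\le G_i^2+1\) and \(\omega_i\ge\tau\), so the eigenvalues of \(P_k\) are at most \(M_\tau\).
By \eqref{eq:armijo}, \eqref{eq:two}, and (a),
\[
\Phi_\tau(z_k)-\Phi_\tau(z_{k+1})
\ge c_1\underline\alpha\,g_k^TP_k^{-1}g_k
\ge\frac{c_1\underline\alpha}{M_\tau}\norm{g_k}^2.
\]
Summation gives \(\sum_{k\ge0}\norm{g_k}^2\le M_\tau\Delta_\tau/(c_1\underline\alpha)\), which implies both assertions.
\end{proof}

\section{Continuation and Clarke stationarity}
\label{sec:continuation}

Continuation solves the smoothed problems for parameters \(\tau_j\downarrow0\) up to gradient tolerances \(\eps_j\downarrow0\).
The next theorem applies to its output and requires only \(f_i\in C^1\).

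\begin{theorem}[Stationarity of accumulation points]
\label{thm:clarke}
Let \(\tau_j>0\), \(\tau_j\to0\), and \(\nabla\Phi_{\tau_j}(x^j,t^j)\to0\).
Then every accumulation point \(x^\star\) of \(\{x^j\}\) satisfies
\[
\boxed{0\in\partial_Cf(x^\star).}
\]
\end{theorem}

\begin{proof}
Let \(y_i^j=(f_i(x^j)-t^j)/\tau_j\).
Take a subsequence along which \(x^j\to x^\star\) and \(\psi(y_i^j)\to\lambda_i\in[0,1]\) for every \(i\).
By \eqref{eq:gradient},
\[
\sum_i\lambda_i=1,\qquad\sum_i\lambda_i\nabla f_i(x^\star)=0.
\]
Suppose \(\lambda_i>0\), and let \(\ell\ne i\), so that \(\lambda_\ell<1\).
Because \(\psi(-\infty)=0\) and \(\psi(+\infty)=1\), the sequence \(y_i^j\) is bounded below and \(y_\ell^j\) is bounded above. Hence
\[
f_\ell(x^\star)-f_i(x^\star)=\lim_j\tau_j\,(y_\ell^j-y_i^j)\le0.
\]
Thus \(f_i(x^\star)=f(x^\star)\) whenever \(\lambda_i>0\), and \eqref{eq:clarke} applies.
\end{proof}

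This completes the proof of the main result.

\section{Conjugacy, maximal enhancement, and further remarks}
\label{sec:further}

The other properties of the direction established in \cite{Zhao} can be read off from \eqref{eq:normal}.
We keep the notation of Section~\ref{sec:direction} and write \(\kappa=1+\varpi^2+\mu\) for the constant in \eqref{eq:energy}.
Up to scaling, it is also the Dai--Liao parameter.

\begin{proposition}[Conjugacy]
\label{prop:conjugacy}
The vector \(\widetilde b=b+\vartheta\sqrt{B/C}\,Ps\) satisfies
\[
d^T\widetilde b=-\theta\,g^Ts,
\qquad
\theta=\frac{\cD}C\,\kappa
=\frac{\widetilde b^TP^{-1}\widetilde b}{s^T\widetilde b}+\mu\frac{s^T\widetilde b}C>0.
\]
\end{proposition}

\begin{proof}
We have \(P^{-1}\widetilde b=\sqrt B\,(v+\vartheta u)=(\cD/\sqrt C)(u+w)\), while \eqref{eq:normal} gives
\(\ip{-d}{u+w}=\kappa\ip hu=\kappa\,g^Ts/\sqrt C\).
The two expressions for \(\theta\) agree because \(s^T\widetilde b=\cD\) and \(\widetilde b^TP^{-1}\widetilde b=\cD^2(1+\varpi^2)/C\).
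\end{proof}

For maximality we borrow the classical splitting of a planar linear map into a scaled rotation and a scaled reflection \cite[Chapter~I]{Ahlfors}.
A singular-value formula of the same shape is known for the Dai--Liao matrix; see \cite{BG} and \cite[Section~2.2]{BKA}.

\begin{theorem}[The two maximal parameters]
\label{thm:maximal}
Fix \(P,s,b,\vartheta\), and \(\mu\ge0\).
\begin{enumerate}[label=(\alph*),leftmargin=8mm]
\item
The bound \(d^TPd\le\Gamma_0(-g^Td)\) holds for all \(g\) if and only if \(\mu\le R\).
\item
The bound \(d^TPd\le\Gamma_0\,g^TP^{-1}g\) holds for all \(g\) if and only if \(\mu\le\mu^\star\).
Moreover, \(\mu^\star\le\sqrt{\Gamma_0}-1\).
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For \(h=u-w\), formula \eqref{eq:normal} gives \(-d=\kappa u\), so \(d^TPd=\kappa^2\) and \(-g^Td=\kappa\).
The constant \(\kappa\) in \eqref{eq:energy} is therefore attained, and \(\kappa\le\Gamma_0\) means \(\mu\le R\).

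(b) Let \(\nu=1+\mu/2\) and \(\sigma=\sqrt{\nu^2+\varpi^2}\).
The reflection \(Hh=2\ip huu-h\) preserves \(\norm\cdot_P\), so \eqref{eq:normal} and \eqref{eq:K} give
\[
-d=(\nu h+Kh)+\tfrac\mu2Hh,
\qquad
\norm d_P\le\bigl(\sigma+\tfrac\mu2\bigr)\norm h_P.
\]
Equality holds for the nonzero vector \(h=(\sigma+\nu)u-w\), because then \(Kh=\varpi^2u+(\sigma+\nu)w\) and \(\nu h+Kh=\sigma Hh\).
The bound in (b) is thus equivalent to \(\sigma+\mu/2\le\sqrt{\Gamma_0}\), whose left side increases strictly with \(\mu\).
It remains to check equality at \(\mu=\mu^\star\).
From \(R\le\Gamma_0-1\) we get \(\mu^\star\le\sqrt{\Gamma_0}-1\), so \(\sqrt{\Gamma_0}-\mu^\star/2>0\).
Finally,
\[
\bigl(\sqrt{\Gamma_0}-\tfrac\mu2\bigr)^2-\sigma^2=R-\bigl(1+\sqrt{\Gamma_0}\bigr)\mu,
\]
which vanishes at \(\mu=\mu^\star\).
\end{proof}

\begin{remark}[Comparison of the two ranges]
In \cite{Zhao} the direction is written as \(P^{1/2}d=-M(\mu)P^{-1/2}g\).
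The bound in (b) is then the inequality \(M(\mu)^TM(\mu)\preceq\Gamma_0I\), so (b) is Theorem~5.2 and Corollary~5.3 of that paper.
The line search needs only the bound in (a), which allows the larger endpoint \(R=(1+\sqrt{\Gamma_0})\mu^\star\).
\end{remark}

\begin{remark}[General pairs and varying parameters]
No proof above uses the relation \(s_{k-1}=z_k-z_{k-1}\).
Any nonzero vector may take the place of \(s_{k-1}\), which gives the general pair extension \cite[Theorem~12.3]{Zhao}.
Furthermore, the proof of Theorem~\ref{thm:main} uses \(\vartheta\) and \(\mu_k\ge0\) only through an upper bound \(\Gamma\) on \(1+\varpi_k^2+\mu_k\), and it gives \(\bar\alpha=2(1-c_1)/\Gamma\).
For varying \(\vartheta_k\ge\underline\vartheta>1\) and \(\mu_k\le R_k\), one can take \(\Gamma=\underline\vartheta^2/(\underline\vartheta^2-1)\).
For fixed \(\vartheta\) and any bounded sequence \(\mu_k\ge0\), one can take \(\Gamma=\Gamma_0+\sup_k\mu_k\).
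\end{remark}

\begin{remark}[Hessian domination]
For \(C^2\) components, expanding \eqref{eq:major} to second order at \(d=0\) gives \(P(z)-\nabla^2\Phi_\tau(z)\succeq\delta I\).
This recovers \cite[Theorem~3.2]{Zhao} without computing the Hessian.
\end{remark}

\section{Conclusion}

In the majorization metric, Zhao's direction is the negative gradient plus an orthogonal correction and a rank-one enhancement.
Cauchy--Schwarz compares its energy directly with its slope, with the best possible constant.
This comparison gives the uniform Armijo bound, convergence, and complexity without any analysis of the direction matrix.
Clarke stationarity then follows by subtracting two scaled residuals.
Whether the larger admissible values of \(\mu_k\) help in computation is not examined here.

\end{document}
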